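\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Usafe}{\U_{\mathrm{safe}}}
\newcommand{\Uprog}{\U_{\mathrm{prog}}}
\newcommand{\Ucan}{\U_{\mathrm{can}}}
\newcommand{\Tvia}{T_{\mathrm{via}}}
\newcommand{\Topen}{T_{\mathrm{open}}}
\newcommand{\oc}{o_{\mathtt{c}}}
\newcommand{\op}{o_{\mathtt{p}}}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\Safe}{\mathrm{Safe}}

\begin{document}

\title{Synthesis of Universal Controllers Beyond Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A \emph{universal controller} is a finite-state machine that is computed from a specification alone and guards its outputs by \emph{prophecies}, which are conditions on a deterministic finite-state plant. Finkbeiner, Metzger, Nayak, and Schmuck showed that every safety LTL formula has a correct and most permissive universal controller with tree automata as prophecies. In this paper, we determine exactly how far this result extends among the $\omega$-regular specifications. We characterize those that have a correct and most permissive universal controller, those for which tree-automata prophecies can control every plant that is controllable at all, and those for which they can do so if the allowed outputs are chosen fairly. The three classes form a strict hierarchy above safety. Each is given by one forbidden pattern in a deterministic parity automaton, membership is \textsc{2ExpTime}-complete for LTL, and the controllers need no states beyond those of the automaton. The time to adapt them is linear in the plant for the first class and almost linear for the second. Finally, every $\omega$-regular specification can be handled if one admits either decidable non-regular prophecies or infinitely many states.
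\end{abstract}

\section{Introduction}

Logical controller synthesis asks for a controller that makes a given plant satisfy a temporal specification in every environment. The usual solution solves a game on the product of the plant and an automaton for the specification, and it has to be repeated for every plant. Finkbeiner, Metzger, Nayak, and Schmuck~\cite{FMNS25} proposed to compute one \emph{universal controller} from the specification instead. Each of its outputs is guarded by a \emph{prophecy}, and a controller for a particular plant is obtained by evaluating the prophecies. Their main result provides, for every \emph{safety} LTL formula, a universal controller that is correct and most permissive and whose prophecies are \emph{regular}, i.e., recognized by tree automata.

Their construction allows an output whenever the specification can still be enforced afterwards. Many control tasks, however, also demand progress, and a controller can keep a goal within reach forever without reaching it. Whether better prophecies repair this depends on the specification.

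\begin{example}\label{ex:running}
Let the controller, the plant, and the environment have one output proposition each, the first two being $\oc$ and $\op$. Consider
\[
\varphi_1=\oc\,\mathsf{U}\,\op,\qquad
\varphi_2=\G\op\wedge\G\F\oc,\qquad
\varphi_3=\F\op,\qquad
\varphi_4=\F\G\op .
\]
None of them is a safety formula. For $\varphi_1$, the controller has no choice while it waits, and the construction of~\cite{FMNS25} works unchanged. For $\varphi_2$, no correct universal controller is most permissive, but the regular rule ``output $\oc$ whenever $\varphi_2$ remains enforceable'' succeeds on every plant that can be controlled. For $\varphi_3$, no finite-state controller with regular prophecies achieves this, although it suffices to choose fairly among the outputs that keep $\varphi_3$ enforceable. For $\varphi_4$, regular prophecies fail even under fair choice.
\end{example}

\subsubsection*{Contribution.}
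We show that the four behaviors in Example~\ref{ex:running} classify all $\omega$-regular specifications. We work in the model of~\cite{FMNS25}, where plants are deterministic finite-state machines and all outputs are observable. A universal controller is \emph{complete} if it yields a controller for every plant that has one. We define three patterns in a deterministic parity automaton for the specification, called \emph{escape}, \emph{fork}, and \emph{retry}, and prove the following (Corollary~\ref{cor:main}).

\begin{center}\small
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Universal controller & Exists & Examples\\
\midrule
correct, most permissive & iff no escape & all safety formulas, $\varphi_1$\\
correct, complete, regular & iff no fork & also $\varphi_2$\\
fairly correct, regular & iff no retry & also $\varphi_3$, deterministic B\"uchi\\
correct, complete, decidable & always & also $\varphi_4$\\
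\bottomrule
\end{tabular}
\end{center}

\noindent
The first row extends the result of~\cite{FMNS25} to the largest possible class of $\omega$-regular specifications. It keeps the linear-size tree automata and the running time linear in the plant. In the second row, the time is almost linear in the plant. The negative results hold for any finite number of states and for tree automata of any size. For LTL, each of the three conditions is \textsc{2ExpTime}-complete. Moreover, the controllers in the second and fourth rows can be enlarged, for any fixed $k$, to permit all correct controllers with at most $k$ states on all plants.

\subsubsection*{Related Work.}
Universal controllers were introduced in~\cite{FMNS25}, building on prophecy variables~\cite{AL91}. The follow-up~\cite{FMNS26} learns approximate prophecies in CTL and is also restricted to safety. As CTL properties are regular, our negative results apply to such prophecies too.

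For a \emph{fixed} game, Bernet, Janin, and Walukiewicz~\cite{BJW02} relate most permissive strategies to safety and construct a strategy that subsumes all positional winning strategies. Theorems~\ref{thm:escape} and~\ref{thm:bounded} are counterparts for all plants at once. Fairness conditions on the controller's choices appear in most general controllers~\cite{KBK15} and in strategy templates~\cite{ANS23}, again for a fixed game.

Our lower bounds for regular prophecies use the theorem of Gurevich and Shelah~\cite{GS83} that monadic second-order logic (MSO) defines no choice function on the binary tree. Its connection with undefinable winning strategies is known~\cite{CLNW10}, and the negative result for the single formula $\varphi_3$ is essentially a restatement of it. Definable strategies are studied further in~\cite{CGLP15,DR25}. What we add is a decidable description of exactly the specifications for which this obstruction arises, with and without fairness. The closest decidability result we know concerns a different property, bi-unambiguity of deterministic tree languages~\cite{BS13}.

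We also borrow several techniques. Forbidden patterns, and resolving choices by plugging in accepted or rejected trees, are standard for deterministic and game automata~\cite{Mur08,FMS16}. Our treatment of fair plays follows the end-component method~\cite{dA97}, and Theorem~\ref{thm:all}(b) uses identification by enumeration~\cite{Gold67}.

\section{Preliminaries}

\noindent\textit{System Architectures.}
The atomic propositions are partitioned into the outputs of the plant, the controller, and the environment. We write $P$, $C$, and $E$ for the sets of valuations of these three parts, and $\Sigma=P\times C\times E$. A \emph{specification} $\varphi$ is an $\omega$-regular set of traces in $\Sigma^\omega$. For an LTL formula, the size $|\varphi|$ includes the number of propositions.

\medskip\noindent\textit{Process Strategies.}
A \emph{plant} is a finite Moore machine $\M=(S,s_0,\tau,o)$ with $\tau\colon S\times C\times E\to S$ and $o\colon S\to P$. We write $\M(s)$ for $\M$ started in $s$. The \emph{tree} of $\M$ maps each word in $(C\times E)^*$ to the output after that word. A \emph{controller} $\D$ is a finite Moore machine with inputs $P\times E$ and outputs $C$. It is \emph{correct} for $\M$ if all traces of the composition $\D\parallel\M$ satisfy $\varphi$. A plant is \emph{admissible} if it has a correct controller.

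\medskip\noindent\textit{$\omega$-Automata.}
We fix a deterministic parity automaton $\A=(Q,q_0,\delta,\pi)$ for $\varphi$. A \emph{transition} $t=(q,p,c,e)\in Q\times\Sigma$ leads from $q$ to $\delta(t)$ and has priority $\pi(t)\in\{0,\dots,d\}$, where $d\geq1$. We call $(q,p)$ its \emph{node} and $c$ its \emph{output}. An infinite path is \emph{accepting} if the largest priority seen infinitely often is even, and \emph{rejecting} otherwise. A \emph{cycle} is a nonempty closed path, not necessarily simple. It is accepting or rejecting according to its largest priority. For an LTL formula, one can compute in doubly exponential time such an automaton with $|Q|\le 2^{2^{O(|\varphi|)}}$ and $d\le2^{O(|\varphi|)}$~\cite{Pit07}.

\medskip\noindent\textit{Games.}
In a parity game, finite or not, every position is won by one of the players, and each player has a \emph{uniform strategy}, i.e., a positional strategy that wins from all of that player's winning positions~\cite{EJ91,GTW02}.

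The game $\A\times\M$ has \emph{positions} $v=(q,s)$, and the node of $v$ is $(q,o(s))$. The controller picks $c$ and the environment picks $e$. The \emph{move} $(v,c,e)$ carries the transition $t=(q,o(s),c,e)$ with its priority and leads to $(\delta(t),\tau(s,c,e))$. A position is \emph{winning} if the controller can enforce acceptance from it. A controller can simulate $\A$ and $\M$, so $\M$ is admissible iff $(q_0,s_0)$ is winning. An output $c$ is \emph{safe} at $v$ if all moves $(v,c,e)$ lead to winning positions. A position is winning iff it has a safe output, and a winning strategy plays only safe outputs.

\medskip\noindent\textit{Tree Automata.}
We use parity tree automata with priorities on transitions, and the following three results. MSO, nondeterministic automata, and alternating automata define the same tree languages~\cite{Rab69,GTW02}. An MSO formula $\psi(X)$ over the binary tree $\{0,1\}^*$ that holds for some set $X$ holds for some regular set $X$ (Rabin's basis theorem~\cite{Rab72}). No MSO formula $\psi(X,z)$ over the binary tree defines a \emph{choice function}, i.e., selects exactly one $z\in X$ for every nonempty $X$~\cite{GS83,CLNW10}.

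\section{Universal Controllers}\label{sec:universal}

We recall the model of~\cite{FMNS25}, add two weaker requirements, and define the patterns that will decide whether the requirements can be met.

\begin{definition}[Universal controller~\cite{FMNS25}]
A \emph{prophecy} is a set of plants. A \emph{universal controller} $\U=(N,m_0,\eta,\kappa)$ has a finite state set $N$, an initial state $m_0$, a transition function $\eta\colon N\times\Sigma\to N$, and a prophecy $\kappa(m,c)$ for all $m\in N$ and $c\in C$.
\end{definition}

We call $\U$ \emph{regular} if each prophecy consists of the plants whose trees are accepted by some parity tree automaton. When $\U$ runs with a plant $\M$, an output $c$ is \emph{allowed} at the \emph{configuration} $(m,s)\in N\times S$ if $\M(s)\in\kappa(m,c)$. A \emph{$\U$-play} is an infinite trace in which the plant outputs are those of $\M$ and every controller output is allowed. A configuration is \emph{reachable} if it is reached using allowed outputs only. A controller $\D$ is \emph{consistent} with $\U$ on $\M$ if all traces of $\D\parallel\M$ are $\U$-plays.

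\begin{definition}[Correctness, permissiveness, completeness]
A universal controller is \emph{correct} if, on every admissible plant, every consistent controller is correct. It is \emph{most permissive} if, on every admissible plant, every correct controller is consistent. It is \emph{complete} if every admissible plant has a consistent controller.
\end{definition}

The first two notions are from~\cite{FMNS25}. Completeness follows from being most permissive, and without it empty prophecies would be a solution. It also follows from being \emph{non-blocking}, which means that on every admissible plant every reachable configuration has an allowed output.

\begin{definition}[Fair correctness]
A $\U$-play is \emph{fair} if, at every configuration that it visits infinitely often, it takes every allowed output infinitely often. We call $\U$ \emph{fairly correct} if it is non-blocking and all fair $\U$-plays on admissible plants satisfy $\varphi$.
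\end{definition}

Fairness is easy to implement. Taking the allowed outputs of each configuration in round-robin order gives a controller all of whose traces are fair. Choosing uniformly at random gives a fair play with probability one.

\medskip
The patterns are defined through two parity games on $\A$ that involve no plant. In each round of the \emph{cooperative game}, the protagonist picks $p$ and $c$, and then the opponent picks $e$. In the \emph{adversarial game}, the opponent picks $p$, the protagonist picks $c$, and the opponent picks $e$. The protagonist wants acceptance. A state is \emph{viable} if she wins the cooperative game from it, and \emph{free} if she wins the adversarial game from it.

An output $c$ is \emph{viable} at a node $(q,p)$ if $\delta(q,p,c,e)$ is viable for all $e$. In that case $q$ is viable too. The node is \emph{settled} if, for some $c$, the state $\delta(q,p,c,e)$ is free for all $e$.

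\begin{lemma}\label{lem:extreme}
\begin{enumerate}
\item[(a)] For every plant, every safe output is viable.
\item[(b)] There are plants $\M^+$ and $\M^-$ with state set $Q$ such that $(q,q)$ is winning in $\A\times\M^+$ if $q$ is viable, and losing in $\A\times\M^-$ if $q$ is not free.
\item[(c)] There is a map $f$ from settled nodes to outputs such that every transition $(q,p,f(q,p),e)$ leads to a state all of whose nodes are settled, and every infinite path of such transitions is accepting.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $(q,s)$ is winning, the protagonist wins the cooperative game from $q$ by simulating $\M(s)$ and a winning strategy.

(b) In state $q$, the plant $\M^+$ outputs the $p$ chosen by the protagonist's uniform strategy in the cooperative game, and $\M^-$ outputs the $p$ chosen by the opponent's uniform strategy in the adversarial game. Both update their state by $\delta$. The remaining choices of these strategies win the respective product games.

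(c) The settled nodes are exactly the nodes from which the protagonist wins the adversarial game. Let $f$ be her uniform strategy. \qed
\end{proof}

A transition is \emph{viable} if its output is viable at its node, and \emph{open} if in addition its node is not settled. Let $\Tvia$ be the set of transitions that occur on paths of viable transitions from $q_0$, and define $\Topen$ likewise from open transitions. A transition is \emph{critical} if it lies on a rejecting cycle in $\Topen$. An output $c$ is \emph{critical} at $(q,p)$ if some $(q,p,c,e)$ is critical. A critical transition $(q,p,c,e)$ is \emph{divertible} if $(q,p,c,e')$ is critical for some $e'\neq e$.

\begin{definition}[Patterns]\label{def:patterns}
\begin{itemize}
\item An \emph{escape} is a node that has two viable outputs and is the node of a transition on a rejecting cycle in $\Tvia$.
\item A \emph{fork} is a node with two critical outputs.
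\item A \emph{retry} is an accepting cycle of critical transitions that contains a transition whose node is a fork and a divertible transition (possibly the same).
\end{itemize}
\end{definition}

A retry contains a fork, and a fork is an escape. At an escape, the controller can postpone progress. At a fork, it has two ways to postpone progress, and it may have to decide which of them eventually pays off. A retry lets the environment undo this decision and have it made again.

\begin{example}\label{ex:patterns}
The automaton for $\varphi_1$ has a waiting state $q_0$ and two sinks. Rejecting cycles in $\Tvia$ use only the node $(q_0,\neg\op)$, where $\oc$ is the only viable output. So there is no escape.

For $\varphi_2$, the node $(q_0,\op)$ has loops of priority $2$ with output $\oc$ and loops of priority $1$ with output $\neg\oc$, while $\neg\op$ leads to a rejecting sink. This node is an escape. Only $\neg\oc$ is critical, so there is no fork.

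For $\varphi_3$, the node $(q_0,\neg\op)$ is a fork. There is no retry, since in a deterministic B\"uchi automaton (priorities $1$ and $2$) all critical transitions have priority $1$.

The automaton for $\varphi_4$ has one state, with priority $0$ on $\op$ and $1$ on $\neg\op$. All transitions are critical and divertible, so every loop of priority $0$ is a retry.
\end{example}

\begin{lemma}\label{lem:component}
Let $q$ be the source of a critical transition, and let $K$ be the set of transitions on paths of critical transitions from $q$. Then the largest priority $i$ in $K$ is odd, and every finite path in $K$ from $q$ extends to a cycle in $K$ that contains priority $i$.
\end{lemma}
\begin{proof}
All transitions of a rejecting cycle in $\Topen$ are critical. So every $t\in K$ lies on a rejecting cycle within $K$, and $K$ is strongly connected. Taking $t$ of priority $i$ shows that $i$ is odd. \qed
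\end{proof}

\section{Prophecies for Controller Synthesis}

This section gives the prophecies that work when a pattern is absent, represents them by tree automata, and shows that the patterns cannot be circumvented.

\subsection{Prophecies}

We start with the \emph{safe prophecies} of~\cite{FMNS25}. Let $\Usafe=(Q,q_0,\delta,\kappa)$, where $\kappa(q,c)$ is the set of plants for which $c$ is safe at $(q,s_0)$.

\begin{theorem}\label{thm:escape}
If $\A$ has no escape, then $\Usafe$ is correct and most permissive. If $\A$ has an escape, then no universal controller is correct and most permissive, whatever its prophecies.
\end{theorem}
\begin{proof}
A correct controller plays only safe outputs, so $\Usafe$ is most permissive. Assume that there is no escape and that some $\Usafe$-play is rejecting. All its positions are winning. By Lemma~\ref{lem:extreme}(a), its transitions lie in $\Tvia$, and those taken infinitely often form a rejecting cycle. So from some point on, every output played is the only viable one, and hence the only safe one. From there the play follows a uniform strategy, so it is accepting. This contradiction shows that $\Usafe$ is correct.

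Now let $(q,p)$ be an escape. In $\Tvia$, choose a path $w$ from $q_0$ to $q$ and a rejecting cycle $u$ that starts with some $(q,p,c,e)$. Let $c'\ne c$ be viable at $(q,p)$. Write $wu=t_0\cdots t_{n-1}$ with $t_j=(q_j,p_j,c_j,e_j)$. We build a plant from states $0,\dots,n-1$ and a copy of $\M^+$. State $j$ outputs $p_j$. On input $(c_j,e_j)$ it goes to $j+1$, where $n$ stands for $|w|$. On any other input $(\hat c,\hat e)$ it goes to the state $\delta(q_j,p_j,\hat c,\hat e)$ of $\M^+$.

For $k\in\{1,2,\dots,\infty\}$, let the controller $\D_k$ output $c_j$ in plant state $j$, except that it outputs $c'$ at the $k$-th visit to state $|w|$. Inside $\M^+$ it follows a fixed uniform strategy. For finite $k$, every play enters $\M^+$ through a viable transition, so $\D_k$ is correct. In particular, the plant is admissible. If $\U$ is most permissive, all these $\D_k$ are consistent with it. Every finite trace prefix produced by $\D_\infty$ is also produced by some $\D_k$ with finite $k$, so $\D_\infty$ is consistent as well. But $\D_\infty$ admits the rejecting path $wu^\omega$, so $\U$ is not correct. \qed
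\end{proof}

A safety automaton can be written with priority $0$ everywhere outside one rejecting sink, and the sink is not viable. Then $\Tvia$ has no rejecting cycle, so Theorem~\ref{thm:escape} contains Theorems~1 and~2 of~\cite{FMNS25}.

In the presence of an escape, we have to prefer some safe outputs to others. Call a move of $\A\times\M$ \emph{direct} if its output is safe and its transition is critical but not divertible. For even $j\le d$, let $Y_j$ be the set of positions from which there is an infinite path of direct moves with all priorities at most $j$ and infinitely many equal to $j$. The \emph{level} of a position is the least $j$ such that it belongs to $Y_j$, or $\infty$ if there is none.

\begin{definition}[Progress prophecies]\label{def:progress}
The \emph{preferred} outputs at a position $v$ with node $x$ are given by the first applicable rule.
\begin{enumerate}
\item[(R1)] If $x$ is settled, only $f(x)$ is preferred.
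\item[(R2)] If some safe output is not critical at $x$, the safe non-critical outputs are preferred.
\item[(R3)] If $v$ has finite level $j$, the preferred outputs are those of the direct moves from $v$ that have priority at most $j$ and lead into $Y_j$.
\item[(R4)] Otherwise, the safe outputs are preferred.
\end{enumerate}
Let $\Uprog=(Q,q_0,\delta,\kappa)$, where $\kappa(q,c)$ is the set of plants for which $c$ is preferred at $(q,s_0)$.
\end{definition}

The configurations of $\Uprog$ are the positions of $\A\times\M$, and the allowed outputs are the preferred ones. Preferred outputs are safe, and every winning position has one. So $\Uprog$ is non-blocking.

\begin{theorem}\label{thm:progress}
\begin{enumerate}
\item[(a)] If $\A$ has no fork, then all $\Uprog$-plays satisfy $\varphi$. Hence $\Uprog$ is correct and complete.
\item[(b)] If $\A$ has no retry, then $\Uprog$ is fairly correct.
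\end{enumerate}
\end{theorem}
\begin{proof}
Let $\rho$ be a rejecting $\Uprog$-play on $\M$, and let $\sigma$ be a uniform strategy in $\A\times\M$. All positions of $\rho$ are winning. By (R1) and Lemma~\ref{lem:extreme}(c), $\rho$ meets no settled node, so its transitions lie in $\Topen$. Let $Z$ be the set of moves that $\rho$ takes infinitely often. It is strongly connected and its largest priority is odd. Hence all its transitions are critical. Rule (R2) allows only non-critical outputs, so it applies at no position of $Z$. Thus every safe output at a position of $Z$ is critical.

(a) Without a fork, each position $v$ of $Z$ has only one safe output, which must be $\sigma(v)$. So $\rho$ eventually follows $\sigma$, a contradiction.

(b) Let $\rho$ be fair. We show that $\A$ has a retry, using two facts about a position $v$ of $Z$.
\begin{enumerate}
\item[(i)] If $c$ is preferred at $v$, then $(v,c,e)\in Z$ for some $e$, by fairness.
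\item[(ii)] If $(v,c,e)\in Z$ and $(v,c,e')$ is direct, then $e=e'$. Indeed, both transitions are critical and the second is not divertible.
\end{enumerate}

Suppose that some position of $Z$ has finite level, and let $j$ be the least such level. Rule (R3) applies at every position of $Z$ with level $j$. By (ii), every move of $Z$ from such a position has priority at most $j$ and leads into $Y_j$, so its target again has level $j$. As $Z$ is strongly connected, all its positions have level $j$ and all its priorities are at most $j$. Now take a path witnessing $v\in Y_j$ for a position $v$ of $Z$. Its first output is preferred by (R3), so its first move is in $Z$ by (i) and (ii). By induction the whole path is in $Z$. Then the largest priority of $Z$ is the even number $j$, a contradiction.

So all positions of $Z$ have level $\infty$, and (R4) applies to them. By (i), each of them has an outgoing move in $Z_\sigma=\{(v,c,e)\in Z\mid c=\sigma(v)\}$. Let $Z'$ be the set of moves of a bottom strongly connected component of $Z_\sigma$. A cycle through all moves of $Z'$ follows $\sigma$ on winning positions. It therefore projects to an accepting cycle $r$ of critical transitions.

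If $r$ had no divertible transition, all moves of $Z'$ would be direct, and its positions would have finite level. If no node on $r$ were a fork, then $\sigma(v)$ would be the only critical output at each position $v$ of $Z'$. All moves of $Z$ from these positions would then lie in $Z_\sigma$, and hence in $Z'$. This would give $Z'=Z$, although their largest priorities have different parity. Both cases are impossible, so $r$ is a retry. \qed
\end{proof}

\subsection{Automata for Prophecies}

Next we show that the prophecies defined so far have small tree automata. For safe prophecies, this is the construction of~\cite[Theorem~3]{FMNS25} with priorities added.

\begin{theorem}\label{thm:automata}
The prophecies of $\Usafe$ are recognized by nondeterministic parity tree automata with $|Q|+2$ states. Those of $\Uprog$ are recognized by alternating parity tree automata with $O(d|Q|)$ states and, if $\A$ has no fork, by nondeterministic ones with $2|Q|+2$ states.
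\end{theorem}
\begin{proof}
Write $\langle c,e,y,i\rangle$ for sending the state $y$ in direction $(c,e)$ with priority $i$. Take a state $W_q$ for each $q\in Q$, and put
\[
\Safe(q,p,c)=\bigwedge_{e\in E}\big\langle c,e,W_{\delta(q,p,c,e)},\pi(q,p,c,e)\big\rangle .
\]
On the label $p$, the state $W_q$ has the transition $\bigvee_c\Safe(q,p,c)$. Its acceptance game is the unfolding of $\A\times\M$, so $\Safe(q,p,c)$ expresses that $c$ is safe. For even $j$, add states $Y_{q,j}$ whose transition on $p$ is
\[
\bigvee_{t}\ \Safe(q,p,c)\wedge\big\langle c,e,Y_{\delta(t),j},i_t\big\rangle .
\]
Here $t=(q,p,c,e)$ ranges over the critical non-divertible transitions with $\pi(t)\le j$, and $i_t$ is $2$ if $\pi(t)=j$ and $1$ otherwise. These states express membership in $Y_j$, and the disjuncts express the condition in (R3). For negations, add a dual copy of all states, with $\wedge$ and $\vee$ exchanged and priorities increased by one. For fixed $q$, $p$, and $c$, Definition~\ref{def:progress} is a Boolean combination of these formulas. We use it as the transition of a fresh initial state.

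Without a fork, (R3) and (R4) are reached only if there is at most one safe output, and then both prefer exactly the safe outputs. So the preferred outputs depend only on the node and the set of safe outputs. The initial state guesses this set and checks $\Safe(q,p,c)$ or its dual for each $c$. Once disjunctions are resolved, this transition and those of the $W_q$ and their duals send at most one state in each direction. Sending an accepting sink in all other directions gives a nondeterministic automaton with $2|Q|+2$ states. Safe prophecies need no dual states. \qed
\end{proof}

\subsection{Limits of Automata for Prophecies}

We now prove the converse of Theorem~\ref{thm:progress} for all regular universal controllers. A complete universal controller may have dead ends, which we remove first.

\begin{lemma}\label{lem:prune}
If some regular universal controller $\U$ is correct and complete, then there is a regular non-blocking one all of whose plays on admissible plants satisfy $\varphi$.
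\end{lemma}
\begin{proof}
Let $\U'$ allow $c$ at a configuration if the controller has a strategy from there that starts with $c$ and only ever uses outputs allowed by $\U$. This is an MSO property of the plant's tree: quantify over the strategy, run $\eta$ along its plays, and test the prophecies of $\U$ on the subtrees. So $\U'$ is regular. On an admissible plant, the initial configuration has a $\U'$-allowed output by completeness, and so does every configuration entered by a $\U'$-allowed output. Thus $\U'$ is non-blocking.

Suppose that an admissible plant has a rejecting $\U'$-play. As $N\times Q\times S$ is finite, it has an ultimately periodic one. Consider the controller that follows this play as long as the environment does, and afterwards picks a fixed $\U'$-allowed output at each configuration. It is finite-state, consistent with $\U$, and not correct, a contradiction. \qed
\end{proof}

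\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $\A$ has a fork, then no regular universal controller is correct and complete.
\item[(b)] If $\A$ has a retry, then no regular universal controller is fairly correct.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\U=(N,m_0,\eta,\kappa)$ be a counterexample, replaced in case (a) by the controller from Lemma~\ref{lem:prune}. Fix tree automata for its prophecies. In both cases $\U$ is fairly correct. On an admissible plant, every output allowed after a history of allowed outputs is therefore safe: whatever the environment answers, continuing in round-robin order wins. We derive an MSO-definable choice function from $\U$.

\smallskip\noindent\emph{Step 1: Cycles.}
In case (a), let $(q,p)$ be a fork with critical outputs $c_0\ne c_1$, and let $r$ be the empty path. In case (b), let $r$ be a retry, rotated so that it starts at a fork $(q,p)$. Let $c_1$ be its first output and $c_0$ another critical output at $(q,p)$. Write $r=r'tr''$ with $t$ divertible, and let $t'$ be a critical transition that differs from $t$ exactly in the environment's output.

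Take $K$ and the odd priority $i$ from Lemma~\ref{lem:component}. For $b\in\{0,1\}$, choose a cycle $u_b$ in $K$ that starts at the node $(q,p)$ with output $c_b$ and contains priority $i$. In case (b), choose $u_1$ with prefix $r't'$. Let $w$ be a path in $\Topen$ from $q_0$ to $q$.

Reading the letters of $r$ induces a map $N\to N$, some positive power of which is idempotent. Replace $r$ by that power, and then append $r$ to each of $w$, $u_0$, and $u_1$. All properties above are preserved. For $z=b_1\cdots b_n\in\{0,1\}^*$, let $m_z$ be the state of $\U$ after $wu_{b_1}\cdots u_{b_n}$. By idempotence, reading $r$ leads from $m_z$ back to $m_z$.

\smallskip\noindent\emph{Step 2: Plants.}
For $X\subseteq\{0,1\}^*$, we define an infinite Moore machine $\M_X$ with a \emph{hub} $h_z$ for each $z\in\{0,1\}^*$. To \emph{lay} a path of $\A$ between two states means to join them by a chain with fresh inner states. The chain state for a transition $(\hat q,\hat p,\hat c,\hat e)$ has node $(\hat q,\hat p)$, outputs $\hat p$, and moves on along the chain on input $(\hat c,\hat e)$. We say that it \emph{offers} $\hat c$.

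Lay $w$ from the initial state to $h_\epsilon$. For $z\in X$, let $h_z$ be the state $q$ of a copy of $\M^+$. For $z\notin X$, lay $u_0$ from $h_z$ to $h_{z0}$ and $u_1$ from $h_z$ to $h_{z1}$. In case (b), also lay $r$ from $h_z$ to itself, sharing its states with the chain of $u_1$ up to the source of $t$. This is deterministic because $t$ and $t'$ have different inputs. A hub $h_z$ with $z\notin X$ offers $c_0$ and $c_1$, and every other chain state offers one output. At a chain state with node $(\hat q,\hat p)$, each remaining input $(\hat c,\hat e)$ leads to the state $\delta(\hat q,\hat p,\hat c,\hat e)$ in a copy of $\M^+$ if $\hat c$ is offered, and in a copy of $\M^-$ otherwise.

No node of a chain state is settled, so by Lemma~\ref{lem:extreme}(b) only offered outputs can be safe. If $X\neq\emptyset$, the controller wins by playing offered outputs towards the hub of a shortest word in $X$. Indeed, every resulting play either enters $\M^+$ at a viable state or eventually repeats the accepting cycle $r$ forever.

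\smallskip\noindent\emph{Step 3: A definable branch.}
Let $\beta_X$ be the branch of the binary tree that continues from $z$ to $z0$ if the automaton for $\kappa(m_z,c_0)$ accepts the tree of $\M_X(h_z)$, and to $z1$ otherwise. We claim that ``$z$ lies on $\beta_X$'' is expressed by an MSO formula in $X$ and $z$.

The map $z\mapsto m_z$ is computed by a finite automaton, so it is definable. Give each $z$ its own copies of $\M^+$ and $\M^-$. The states reachable from the hubs are then pairs $(z,y)$ with $y$ in a fixed finite set. The output and the transitions of $(z,y)$ are determined by $y$ and by whether $z\in X$, and they lead to states over $z$, $z0$, or $z1$. So the acceptance game of a fixed tree automaton on this machine is a parity game of bounded out-degree, definable from $X$ on finitely many copies of the binary tree. A positional strategy is coded by finitely many sets. It fails to win iff, in the graph that it induces, there are an odd $j$ and a nonempty set of reachable vertices each of which has a nonempty path with largest priority $j$ into that set. This is expressible in MSO, which proves the claim.

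\smallskip\noindent\emph{Step 4: The branch meets $X$.}
Let $X$ be regular and nonempty. Identify $(z,y)$ with $(z',y)$ whenever $z^{-1}X=z'^{-1}X$. This turns $\M_X$ into a finite admissible plant and changes the tree of no state. Suppose that $\beta_X$ avoids $X$. We construct a $\U$-play on this plant.

The play first follows $w$. When it arrives at $h_z$, with $\U$ in state $m_z$, at least one of $c_0,c_1$ is allowed, and no other output is. If only $c_b$ is allowed, the play follows $u_b$. If both are allowed, it follows $r$, which returns to the same configuration, and then follows $u_0$. At all other chain states the offered output is the only allowed one, since $\U$ is non-blocking and allows only safe outputs. So this is a $\U$-play, and it visits the hubs along $\beta_X$.

After $w$, the play stays in $K$ and sees priority $i$ infinitely often, so it is rejecting. In case (a), this is already a contradiction. In case (b), each passage through a hub takes all outputs allowed at its configuration. So the play is fair, which is again a contradiction.

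The MSO formula ``$X\ne\emptyset$ and $\beta_X$ avoids $X$'' thus holds for no regular $X$. By Rabin's basis theorem, it holds for no $X$. Hence ``$z$ is the first element of $X$ on $\beta_X$'' defines a choice function, contradicting~\cite{GS83}. \qed
\end{proof}

\section{Universal Controller Synthesis}

We now cover the remaining specifications, describe how the controllers are adapted to a plant, and determine the complexity of the classification.

\subsection{Universal Controllers}

Theorem~\ref{thm:lower} assumes regular prophecies and finitely many states. Neither assumption can be dropped.

\begin{theorem}\label{thm:all}
Let $\A$ be any deterministic parity automaton.
\begin{enumerate}
\item[(a)] There is a non-blocking universal controller $\Ucan=(Q,q_0,\delta,\kappa)$ all of whose plays satisfy $\varphi$. Its allowed outputs on $\M$ can be computed in polynomial time, plus the time to solve $O(|Q||S||C|)$ subgames of $\A\times\M$.
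\item[(b)] If infinitely many states are permitted, there is a correct and complete universal controller whose prophecies are Boolean combinations of safe prophecies.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix linear orders on $Q$, $P$, $C$, and $E$. Compare two trees by their labels at the first word, in length-lexicographic order, on which they differ. This linearly orders all pairs of a state of $\A$ and a tree. Minimize $\M$, so that its states are the distinct subtrees of its tree. The positions of $\A\times\M$ are then ordered. Let $\sigma_\M$ be the lexicographically least uniform strategy, and let $\kappa(q,c)$ contain $\M$ if $(q,s_0)$ is winning and $\sigma_\M(q,s_0)=c$.

The game of the minimized plant $\M(s)$ is a part of $\A\times\M$ that no move leaves. The restriction of $\sigma_\M$ to this part is uniform. Replacing it by $\sigma_{\M(s)}$ gives another uniform strategy for $\M$, since a play that follows $\sigma_\M$ from a winning position can enter the part only at a winning position. By minimality of both strategies, the restriction equals $\sigma_{\M(s)}$. So $\Ucan$ allows exactly the output of $\sigma_\M$ at each winning position, and nothing elsewhere. It is therefore non-blocking, and its plays satisfy $\varphi$.

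Two states of $\M$ are compared by breadth-first search on pairs of states. To compute $\sigma_\M$, go through the positions in order, and fix at each the least output that leaves the winning region unchanged.

(b) Enumerate all plants as $\M_1,\M_2,\dots$, with uniform strategies $\sigma_1,\sigma_2,\dots$. The state of the universal controller is the history $h\in\Sigma^*$. An index $j$ is \emph{alive} if $\M_j$ produces the plant outputs in $h$, all positions of $\A\times\M_j$ along $h$ are winning, and $j$ has not been overruled. The least alive index $j$ \emph{proposes} the output of $\sigma_j$ at its current position, and it is \emph{overruled} if another output is played next. If the proposal is safe for the actual plant, only the proposal is allowed. Otherwise all safe outputs are allowed. If no index is alive, nothing is allowed.

Let the actual plant $\M_k$ be admissible. All allowed outputs are safe, and so are the proposals of $k$. Hence $k$ stays alive. The least alive index never decreases, so it stabilizes at some $j\le k$. From then on the trace follows $\sigma_j$ from a winning position of $\A\times\M_j$, so it satisfies $\varphi$. A consistent controller needs to remember only the states of $\A,\M_1,\dots,\M_k$ and which of these $k$ indices are alive. So a finite-state one exists. \qed
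\end{proof}

By Theorem~\ref{thm:escape}, an escape prevents us from permitting all correct controllers. We can still permit all those of bounded size, with no bound on the plant.

\begin{theorem}\label{thm:bounded}
For every $\A$ and $k$, there is a correct and complete universal controller with which, on every plant, every correct controller with at most $k$ states is consistent. If $\A$ has no fork, it can be chosen regular.
\end{theorem}
\begin{proof}
Let $\U$ be $\Uprog$ if there is no fork, and $\Ucan$ otherwise. Up to isomorphism, there are finitely many controllers $\D$ with at most $k$ states. Extend the state of $\U$ to record, for each $\D$, either its current state or that the history has deviated from its outputs. Call $\D$ \emph{certified} if there has been no deviation and $\D$, from its current state, wins from the current position. Allow the outputs of the certified controllers if there are any, and otherwise those allowed by $\U$.

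A certified controller stays certified when its output is played. So the result is non-blocking, and every correct $\D$ is consistent with it. Moreover, a play is either a $\U$-play or has a certified controller at all times from some point on. In the second case, the set of controllers without deviation eventually stabilizes, and a controller certified after that time is followed forever. In both cases the play satisfies $\varphi$. Finally, being certified is checked by a tree automaton that runs $\A$ and $\D$, and regular prophecies are closed under Boolean operations. \qed
\end{proof}

\subsection{Composition}

Evaluating a safe prophecy amounts to solving a parity game. If there is no fork, the plant-independent analysis of Section~\ref{sec:universal} reduces this to maintaining strongly connected components. We use the deterministic algorithm of Chen et al.~\cite[Theorem~1.8]{CKLMP24}, which explicitly maintains the strongly connected components of a directed graph under $m$ edge insertions in total time $m^{1+o(1)}$.

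\begin{theorem}\label{thm:composition}
Suppose that the viable outputs, the settled nodes, the map $f$, and the critical transitions of $\A$ are given. For a plant $\M$, let $n=d\,|Q||\Sigma||S|$. The allowed outputs at all reachable configurations can be computed
\begin{enumerate}
\item[(a)] for $\Usafe$ in time $O(n)$, if $\A$ has no escape;
\item[(b)] for $\Uprog$ in time $n^{1+o(1)}$, if $\A$ has no fork.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases, the allowed outputs are determined by the node and the safe outputs (see the proof of Theorem~\ref{thm:automata}). So it suffices to decide which of the relevant positions are winning.

(a) Restrict $\A\times\M$ to the part reachable by moves with viable transitions. A position on a rejecting cycle of this part is losing, since each output on the cycle is the only viable one. So a winning strategy uses viable outputs and avoids these positions. Conversely, a play that does so forever is accepting, as the moves repeated infinitely often by a rejecting play form such a cycle. The positions to avoid are found with one component decomposition per odd priority. What remains is a safety game, which is solved in linear time.

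(b) Consider the positions reachable by moves with open transitions. Those with settled nodes are winning. We grow a set $L$ of positions and a set $H$ of moves, both initially empty. An output is \emph{dead} at $v$ if it is not viable or one of its moves leads into $L$. Apply the following rules to positions $v$ with unsettled nodes until nothing changes.
\begin{enumerate}
\item If all outputs at $v$ are dead, add $v$ to $L$.
\item If all non-critical outputs at $v$ are dead, add to $H$ the moves from $v$ that carry critical transitions.
\item If a move from $v$ has the largest priority on a rejecting cycle in $H$, add $v$ to $L$.
\end{enumerate}

By induction, $L$ contains only losing positions, so dead outputs are unsafe. This is clear for rule~1. For rule~3, suppose that a position on the cycle is winning. Its non-critical outputs are unsafe, so a uniform strategy picks its unique critical output. This is the output on the cycle, so the next position is winning too. The uniform strategy thus admits the whole rejecting cycle, which is impossible.

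Conversely, from a position outside the final set $L$, play $f$ at settled nodes. At other nodes play an output that is not dead, and a non-critical one if possible. Such a play avoids $L$. If it were rejecting, it would meet no settled node, and the moves taken infinitely often would carry critical transitions. By the choice of outputs they would all lie in $H$, so rule~3 would put one of their sources into $L$. Hence all considered positions outside $L$ are winning.

Rules 1 and 2 take linear time in total, using counters. For rule~3, we maintain for each odd $j$ the components of the part of $H$ with priorities at most $j$. We subdivide each move of priority $j$ by a new vertex. The rule applies to that move exactly when this vertex ceases to be a singleton component. By~\cite{CKLMP24}, the total time is $n^{1+o(1)}$. \qed
\end{proof}

\subsection{Correctness and Complexity}

It remains to detect the patterns. We use that parity games of size $n$ with priorities up to $d$ can be solved in time $(d+1)^{O(d)}n^{O(1)}$~\cite{CJKLS17}, and that realizability of LTL formulas by Moore machines is \textsc{2ExpTime}-hard~\cite{Ros92}. By Theorems~\ref{thm:escape}--\ref{thm:lower}, the presence of each pattern depends only on the specification and the architecture, and not on the choice of $\A$.

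\begin{theorem}\label{thm:complexity}
For each of the three patterns, it is \textsc{2ExpTime}-complete to decide, given an architecture and an LTL formula $\varphi$, whether the automata for $\varphi$ contain that pattern.
\end{theorem}
\begin{proof}
Construct $\A$ and solve the cooperative and the adversarial game. Within any set of transitions, given transitions lie on a common cycle with largest priority $j$ iff, after deleting all priorities above $j$, they lie in one strongly connected component with a transition of priority $j$. This finds the critical transitions and all patterns in time polynomial in $\A$. The total time is doubly exponential.

For hardness, let $\psi$ be a formula over outputs of the environment and the controller. Add a fresh controller proposition $a$, a fresh environment proposition $b$, and a single plant proposition $g$. Let $\varphi=\psi\wedge\F\G g$, and choose $\A$ so that it ignores $a$ and $b$. If $\psi$ is unrealizable, no plant is admissible, since composing it with a correct controller would realize $\psi$. Then $q_0$ is not viable by Lemma~\ref{lem:extreme}(b). So $\Tvia$ is empty and no pattern occurs.

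Suppose that a finite Moore machine realizes $\psi$, and let $xy^\omega$ be its trace on some constant input. Consider a path from $q_0$ that reads a prefix of $xy^\omega$ with arbitrary values of $a$, $b$, and $g$. Its transitions are viable, since the protagonist can continue with the machine and keep $g$ true. They are open, since the opponent wins the adversarial game by keeping $g$ false.

Let $y^+$ and $y^-$ be $y$ with $g$ always true and always false, respectively. Consider the graph of states reached after $x$ and a sequence of such blocks, and take a bottom strongly connected component. It contains a cycle $r$ labeled by a power of $y^+$, which is accepting. Following $r$, then $y^-$, and then further blocks back to the start gives a rejecting cycle. So all transitions of $r$ are critical. Flipping $a$ or $b$ preserves this, so their nodes are forks and they are divertible. Thus $r$ is a retry, and all three patterns occur. \qed
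\end{proof}

Combining the results above gives the full classification.

\begin{corollary}\label{cor:main}
Let $\A$ be a deterministic parity automaton for a specification $\varphi$.
\begin{enumerate}
\item A correct and most permissive universal controller exists iff $\A$ has no escape. In that case $\Usafe$ is one, and it is regular.
\item A regular, correct, and complete universal controller exists iff $\A$ has no fork. In that case $\Uprog$ is one.
\item A regular and fairly correct universal controller exists iff $\A$ has no retry. In that case $\Uprog$ is one.
\item $\Ucan$ is always correct and complete, and its prophecies are decidable.
\end{enumerate}
The safety specifications and these four classes form a strictly increasing chain, already for LTL with one proposition per process. For LTL formulas, membership in each of the first three classes is \textsc{2ExpTime}-complete, and the corresponding controllers and tree automata are computable in doubly exponential time. For an admissible plant with state set $S$, they yield a correct controller in time $2^{2^{O(|\varphi|)}}|S|$ in the first class and $2^{2^{O(|\varphi|)}}|S|^{1+o(1)}$ in the second. In general, $\Ucan$ yields one in time $2^{2^{O(|\varphi|)}}|S|^{O(1)}$.
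\end{corollary}
\begin{proof}
Items 1--4 follow from Theorems~\ref{thm:escape}--\ref{thm:all}, and strictness from Example~\ref{ex:patterns}. The bounds follow from Theorems~\ref{thm:automata}, \ref{thm:all}(a), \ref{thm:composition}, and~\ref{thm:complexity}, together with~\cite{CJKLS17}. A controller is obtained by fixing one allowed output at each reachable configuration. \qed
\end{proof}

\section{Conclusions}

The guarantees of universal safety controllers persist beyond safety and are lost one at a time. An escape rules out maximal permissiveness. A fork rules out regular prophecies unless outputs are chosen fairly, and a retry rules them out even then. Up to each boundary, the states of the specification automaton and tree automata of polynomial size in it suffice.

Our results are theoretical, and we have not implemented the algorithms. The negative results concern controllers that must serve all finite plants. For restricted families of plants, such as those of a single application domain in~\cite{FMNS26}, regular prophecies may suffice for more specifications. Characterizing these cases is left for future work.

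\end{document}
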